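# Limits of Simultaneous Inference with High Dimensional Mixed Roots: Heterogeneous Persistence as a Substitute for Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate for testing $d$ coefficients in a predictive regression with $n$ observations and $p\ge n$ autoregressive predictors. Innovations are serially independent and sub-Gaussian, and the coefficient vector has bounded Euclidean norm. The tested predictors are stationary and well conditioned. Each control either is a local unit root or has its root in a known finite union of intervals $E$ that avoids the tested roots. Without any sparsity, the rate is $\varepsilon^{\kappa}$. Here $\varepsilon=\sqrt{\log(2d)/n}$, and $\kappa\in(0,1)$ is the probability that planar Brownian motion started at the tested root reaches the unit circle before $E$. If the coefficients and the relevant precision columns are $s$-sparse, $1\notin E$, and boundedly many tested coefficients are nonzero, the rate is $\varepsilon^{\kappa}(\varepsilon\vee B)^{1-\kappa}$ with $B=1\wedge(s\log p/n)$. The lower bounds require the number of controls to exceed $(s\wedge n)^2$ by a power of $p$. Mixed roots therefore break the $s\log p/n$ barrier of sparse inference. We also show that this gain can vanish when the tested predictor is itself a local unit root.

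Key words: Local-to-Unity, Minimax Testing, Harmonic Measure, Self-Generated Instrument

JEL code: C12, C22, C55

> "Analytic continuation is well known to be ill-posed."
>
> — Trefethen (2020)

## 1 Introduction

Macroeconomic databases contain many predictors, and their persistence varies widely. The theory of high dimensional inference has treated this variety as a complication. This paper shows that it is also a source of information, and measures how much.

Consider the predictive regression

$$y_t=x_{t-1}^\top\beta+u_t,\qquad x_{j,t}=\rho_jx_{j,t-1}+e_{j,t},\qquad t\in[n],\ j\in[p], \tag{1}$$

and the hypothesis

$$\mathbb H_0:\ \beta_j=0\text{ for all }j\in\mathcal I=\{1,\dots,d\}. \tag{2}$$

We call the predictors outside $\mathcal I$ *controls*. Mei (2024) proposed the IVX-desparsified-maximum (XDM) test of (2), which allows stationary and local unit root (LUR) predictors with different roots. It detects a coefficient of order $\log d/\sqrt n$ on a stationary predictor, provided that the sparsity index satisfies $s=o(n^{1/8})$. How far can this restriction be relaxed, and at what cost in power?

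For independent data the limit is known. When $p$ is large relative to $s^2$, the best rate for one coefficient is $n^{-1/2}+s\log p/n$, and consistency is lost at $s\asymp n/\log p$ (Cai and Guo, 2017; Bradic et al., 2022). The same lower bound holds in (1) when all predictors share one stationary root (Remark 3).

With mixed roots the answer changes. Suppose that the tested predictors are stationary, and that their roots avoid a known set $E$ containing the roots of all non-LUR controls. Put

$$\varepsilon=\sqrt{\frac{\log(2d)}n},\qquad B=1\wedge\frac{s\log p}n,\qquad \psi_n(\rho)=\varepsilon^{\kappa(\rho)}(\varepsilon\vee B)^{1-\kappa(\rho)}, \tag{3}$$

where $\kappa$ is the harmonic measure of the unit circle in the unit disc slit along $E$. Under the assumptions of Section 2.1, we obtain three results.

First, the separation $\psi_n(\rho_j)$ is attainable. Without sparsity it equals $\varepsilon^{\kappa(\rho_j)}$, and a test that never uses the controls attains it (Theorem 1). For example, with one tested root at $0.5$ and control roots anywhere in $[0.9,1]$, the rate is about $n^{-0.45}$. Under sparsity, a desparsified version attains $\psi_n(\rho_j)$ if $1\notin E$ and boundedly many tested coefficients are nonzero (Theorem 2).

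Second, no test improves on $\psi_n(\rho_j)$ by more than a constant, even with Gaussian errors and known roots (Theorem 3). This requires $p-d\ge(s\wedge n)^2p^\delta$ for some $\delta>0$. In the setting of these theorems, the rate $\varepsilon$ therefore survives exactly up to $s\log p\asymp\sqrt{n\log(2d)}$. Beyond that point it deteriorates, but it still tends to zero for every $s$.

Third, inference without sparsity extends to mildly integrated tested predictors with separated roots, for every degree of persistence below one (Corollary 1). It is impossible for an LUR predictor among $p\gg n^2$ LUR controls, even if the local-to-unity constants are known and different (Theorem 4).

The mechanism is that the covariance of the outcome with lag $h$ of a predictor is a weighted sum of the powers $\rho_k^h$. The tested coefficient is the weight of one isolated term. Filtering the predictor by a lag polynomial $f$ replaces $\rho_k^h$ by $f(\rho_k)$, so a filter that is small on $E$ suppresses all controls together. Conversely, Cauchy's formula shows how closely controls with roots in $E$ can imitate the tested predictor. The two calculations yield the same exponent.

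Our results concern rates. Unlike XDM, our tests use conservative critical values and do not allow serially correlated innovations. They take $E$ as an input, as well as $s$ in the sparse case.

**Literature review.** Mei and Shi (2024), Gao et al. (2024) and Mei (2024) develop LASSO estimation and inference for persistent predictors with $p>n$, and Chen et al. (2026) treat cointegrated predictors. All of them assume sparsity. Our instrument follows the idea of the IVX instrument of Phillips and Magdalinos (2009), which is a filter with a zero at one. Debiasing and the maximum statistic follow Zhang and Zhang (2014) and Zhang and Cheng (2017).

The closest optimality results are those of Cai and Guo (2017) and Bradic et al. (2022); Xie and Huang (2026) treat general linear functionals. These papers concern independent observations. We borrow from the first two the device of hiding correlated controls at random positions.

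The view of aggregated autoregressions as a moment problem goes back to Robinson (1978) and Granger (1980). Belouchrani et al. (1997) separate finitely many signals by their autocorrelations. Harmonic measure exponents are classical in analytic continuation (Miller, 1970; Trefethen, 2020). Our complex analysis adapts Carleman's damped Cauchy formula and the period correction of Widom (1969). For the statistical use of such extremal problems, see Donoho (1994) and Polyanskiy et al. (2017). To our knowledge, the rate (3) is new.

**Layout.** Section 2 gives the model and two approximation results. Section 3 constructs the tests, Section 4 states the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\iota_j$ for the $j$th unit vector. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Subvectors are padded with zeros when needed. The lag operator is $L$, and $\tilde a_t=(1-L)^2a_t$. The open unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $\|f\|_{\mathbb T}=\max_{\mathbb T}|f|$. Positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in Section 2.1 and, for the upper bounds, on the level $\alpha$.

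## 2 Predictive Regression with Separated Roots

### 2.1 Model and Assumptions

We observe $(y_t,x_t)_{t\in[n]}$ from (1), with $x_t=0$ for $t\le0$. Fix $M\ge2$, $\bar c\ge0$ and $\nu\ge1$, and let $n\le p\le n^\nu$. Fix also a nonempty finite union $E\subset(-1,1]$ of nondegenerate closed intervals, and a nonempty compact set $J\subset(-1,1)\setminus E$.

Write $R=\operatorname{diag}(\rho_j)$ and $\Omega=\mathbb E(e_te_t^\top)$. For a set $\mathcal A$ of predictors with $|\rho_j|<1$, the stationary covariance matrix is

$$\Sigma_{\mathcal A}=\big(\Omega_{jk}/(1-\rho_j\rho_k)\big)_{j,k\in\mathcal A}.$$

**Assumption 1.** *We have $\|\beta\|_2\le M$ and $(u_t,e_t^\top)^\top=\Phi\xi_t$, where $\Phi$ is a deterministic matrix with $p+1$ rows and $\|\Phi\|^2\le M$. All entries $\xi_{i,t}$ are independent, with mean zero, variance one, and $\mathbb E\exp(\xi_{i,t}^2/M^2)\le2$.*

**Assumption 2.** *For $j\in\mathcal I$, $\rho_j\in J$. For $j\notin\mathcal I$, either $\rho_j\in E$ or $|\rho_j-1|\le\bar c/n$.*

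**Assumption 3.** *$\Sigma_{\mathcal I}$ is invertible, and each row of its inverse has $L_1$-norm at most $M$.*

Assumption 1 allows contemporaneous correlation between $u_t$ and $e_t$. When $1\in E$, Assumption 2 admits mildly integrated controls of every degree. Assumption 3 concerns only the tested block.

The next assumption is used for the sparse results. Let $\mathcal G=\{j:\rho_j\in(E\cup J)\setminus\{1\}\}$ and let $s\in[p]$.

**Assumption 4.** *$\lambda_{\min}(\Omega)\ge1/M$, $\|\beta\|_0\le s$ and $\|\beta_{\mathcal I}\|_0\le M$. Each column of $\Sigma_{\mathcal G}^{-1}$ indexed by $\mathcal I$ has at most $s$ nonzero entries.*

*Remark 1.* The last condition corresponds to the $L_0$ part of Assumption 6 in Mei (2024). We do not impose its $L_1$ part. Some restriction on serial correlation is needed for Assumption 2 to have content, since otherwise any stationary predictor can be assigned another root by redefining $e_{j,t}$.

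### 2.2 The Exponent

Let $D=\mathbb D\setminus E$. Define $\kappa$ as the bounded harmonic function on $D$ with boundary value $0$ on $E\cap\mathbb D$ and $1$ on $\mathbb T\setminus E$. Equivalently, $\kappa(z)$ is the probability that planar Brownian motion started at $z$ reaches $\mathbb T$ before $E$. On the compact set $J$, it is bounded away from zero and one.

For $E=[a,1]$, the map $z\mapsto\arctan\sqrt{(a-z)/(1-az)}$ sends $D$ conformally onto the strip $0<\operatorname{Re}w<\pi/4$. Hence

$$\kappa(\rho)=\frac4\pi\arctan\sqrt{\frac{a-\rho}{1-a\rho}},\qquad -1<\rho<a.$$

At $\rho=0.5$, this is about $0.90$ for $a=0.9$ and $0.46$ for $a=0.6$.

### 2.3 Filtering and Imitation

The first proposition provides a filter that suppresses the controls and retains the tested predictors.

**Proposition 1.** *There is a constant $\eta_0\in(0,1)$ such that, for large $n$ and $1/n\le\eta\le\eta_0$, some real polynomial $f_\eta$ of degree at most $n/8$ satisfies:*

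*(a) $\|f_\eta\|_{\mathbb T}\le C$;*

*(b) $(1-r)^2|f_\eta(r)|\le C\eta$ for $r\in E$, and $(1-r)^2|f_\eta(r)|\le Cn^{-2}$ for $|r-1|\le\bar c/n$;*

*(c) $|f_\eta(\rho)|\ge c\eta^{1-\kappa(\rho)}$ for all $\rho\in J$.*

One filter serves all of $J$, so no root has to be estimated.

The second proposition is the converse. Let $K_r$ be the $n\times n$ matrix with $(t,i)$ entry $r^{t-1-i}$ for $i<t$ and zero otherwise. It maps the innovation path of a predictor with root $r$ to its lagged path.

**Proposition 2.** *Let $\eta\in(0,1]$, and let the integer $m$ be at least the number of components of $E$. There are $r_1,\dots,r_m\in E\setminus\{1\}$ with the following property. For every $\rho\in J$ there are real numbers $b,\mu_1,\dots,\mu_m$ such that*

$$c\eta^{\kappa(\rho)}\le|b|\le C,\qquad |\mu_k|\le C(1-|r_k|)/m,$$

*and $G=bK_\rho+\sum_k\mu_kK_{r_k}$ satisfies*

$$\|G\|_F\le C(\eta+1/m)\sqrt n,\qquad \|G\|\le C(\eta+1/m)\log n.$$

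## 3 Simultaneous Inference

### 3.1 The Filtered Maximum Test

Let $\mathcal T_1$ and $\mathcal T_2$ be the sets of integers in $(n/8,n/4]$ and $(n/2,n]$. Define

$$\|v\|_*=\max\{|w^\top v|:\|w\|_0\le2s,\ \|w\|_2\le1\},$$

$$\mathcal K=\{v\in\mathbb R^p:\|v\|_0\le s,\ \|v\|_2\le M\vee M(1-\max J)^{-4}\}.$$

The small constant $c_0\in(0,1)$ and the large constant $C_1$ below are chosen in the proofs.

**Algorithm 1** (Filtered maximum test of (2)).

**Step 1.** If sparsity is not assumed, or if $B>c_0$, set $\widehat\beta=0$, $\widehat m_j=\iota_j$ and $\eta=\varepsilon$, and go to Step 3.

**Step 2.** Set $\eta=\eta_0\wedge(\varepsilon/B)$. Let $\widehat\Gamma$ and $\widehat g$ be the averages of $\tilde x_{t-3}\tilde x_{t-1}^\top$ and $\tilde x_{t-3}\tilde y_t$ over $\mathcal T_1$. Choose

$$\widehat\beta\in\arg\min_{v\in\mathcal K}\|\widehat g-\widehat\Gamma v\|_*,\qquad \widehat m_j\in\arg\min_{v\in\mathcal K}\|\widehat\Gamma^\top v-\iota_j\|_*\quad(j\in\mathcal I).$$

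**Step 3.** For $j\in\mathcal I$, form the instrument $z_{j,t}=f_\eta(L)\,\widehat m_j^\top\tilde x_{t-3}$ and compute

$$T_j=\frac1{|\mathcal T_2|}\sum_{t\in\mathcal T_2}z_{j,t}\big(\tilde y_t-\tilde x_{t-1}^\top\widehat\beta_{\mathcal I^c}\big).$$

Reject $\mathbb H_0$ if $\max_{j\in\mathcal I}|T_j|>C_1\varepsilon$.

### 3.2 Theoretical Justifications

The following statements hold uniformly over the models that satisfy their assumptions.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and run Algorithm 1 without assuming sparsity. For each $\alpha\in(0,1)$ there are constants $C_1,C_2$ such that, for large $n$, the test has size at most $\alpha$, and has power at least $1-\alpha$ whenever*

$$\max_{j\in\mathcal I}|\beta_j|/\varepsilon^{\kappa(\rho_j)}\ge C_2.$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $1\notin E$. For each $\alpha\in(0,1)$ there are constants $C_1,C_2$ such that, for large $n$ and every $s$, Algorithm 1 has size at most $\alpha$, and has power at least $1-\alpha$ whenever*

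$$\max_{j\in\mathcal I}|\beta_j|/\psi_n(\rho_j)\ge C_2.$$

*Remark 2.* Debiasing alone leaves a bias of order $B$. The filter multiplies this bias by $\eta$ and the signal by $\eta^{1-\kappa}$, while the noise remains of order $\varepsilon$. Equating bias and noise gives (3). Step 2 searches over supports, and we do not claim that it is computationally efficient. Theorem 1 does not use that step.

Sampling at a lower frequency extends Theorem 1 to mildly integrated tested predictors. If $\rho_j=1+c_j/n^\gamma$ with $c_j<0$, then $\rho_j^k\to\exp(c_j)$ for $k=\lfloor n^\gamma\rfloor$.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and let $k=\lfloor n^\gamma\rfloor$. Suppose that Assumption 1 holds, that $\rho_j^k\in J$ for $j\in\mathcal I$, that each control has $\rho_j^k\in E$ or $|\rho_j-1|\le\bar c/n$, and that Assumption 3 holds for $\Sigma_{\mathcal I}/k$. Then some test satisfies the conclusion of Theorem 1 with $\varepsilon$ replaced by $\sqrt{\log(2d)/n^{1-\gamma}}$.*

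We do not claim that the exponent in Corollary 1 is optimal.

## 4 Lower Bounds

The *total error* of a test is its largest rejection probability over the null models plus its largest acceptance probability over the alternative models.

**Theorem 3.** *Fix $\delta>0$ and $\alpha\in(0,1)$, and suppose that $p-d\ge(s\wedge n)^2p^\delta$. There is a constant $c_1>0$ such that the following holds for large $n$ and every choice of $\rho_1,\dots,\rho_d\in J$. Over the Gaussian models with these tested roots that satisfy Assumptions 1–4, every test of $\mathbb H_0$ against*

$$\|\beta_{\mathcal I}\|_0=1,\qquad \max_{j\in\mathcal I}|\beta_j|/\psi_n(\rho_j)\ge c_1$$

*has total error at least $1-\alpha$. This remains true if all roots are known.*

Theorem 3 matches Theorem 2 up to constants, including the logarithmic factors. With $s=p$, it matches Theorem 1.

*Remark 3.* Suppose instead that all predictors share one fixed stationary root $\rho$. The conclusions of Proposition 2 then hold with $r_k=\rho$, $b=1$, $\mu_k=-1/m$ and $G=0$. The proof of Theorem 3 gives the lower bound $\varepsilon\vee B$, which is (3) at $\kappa=0$. Separated roots improve on this bound by the factor $\{\varepsilon/(\varepsilon\vee B)\}^{\kappa}$.

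Differences of order $1/n$ between roots do not give such a gain.

**Theorem 4.** *Let $d=1$, $p/n^2\to\infty$ and $\sigma_n\in(0,1]$. Suppose that all controls have root $r$, where $\rho_1$ and $r$ are any known numbers in $[1-\bar c/n,1+\bar c/n]$. Consider the Gaussian models that satisfy Assumption 1, $\lambda_{\min}(\Omega)\ge1/2$ and $\|\beta\|_2\le2\sigma_n$. For each $\alpha\in(0,1)$ there is a constant $c_2>0$ such that, for large $n$, every test of $\beta_1=0$ against $\beta_1=c_2\sigma_n$ has total error at least $1-\alpha$.*

The choice $\sigma_n=n^{-1/2}$ keeps the outcome bounded in probability. XDM detects LUR coefficients of this order under sparsity. Theorem 4 shows that no test can do so uniformly when the LUR controls are dense.

## 5 Conclusion

For stationary tested predictors whose roots are separated from those of the controls, and under the stated conditions, the minimax rate of simultaneous inference is a weighted geometric mean of the noise level $\varepsilon$ and the common-root bound $\varepsilon\vee B$. The weight is a harmonic measure determined by the roots. Sparsity improves this rate but is not needed for consistency. For an LUR predictor among LUR controls, a norm bound on the coefficients is not enough. The optimal exponent for mildly integrated tested predictors, the rate with fewer than $(s\wedge n)^2$ controls, and critical values with exact asymptotic size remain open.

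## Appendix A: Proofs

Throughout, $n$ is sufficiently large. The three technical lemmas are in Section A.4.

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Take $F$ and $H(z)=\sum_hH_hz^h$ from Lemma A.1. Then $|H|\le C/\eta$ on $\mathbb D$. By continuity, $|H|\le C$ on $E\cap\mathbb D$. With $N=\lfloor n/8\rfloor$, define

$$f_\eta(z)=\eta\sum_{h=0}^N\Big(1-\frac h{N+1}\Big)H_hz^h.$$

This is a Fejér mean of $\eta H$. Fejér means do not increase the supremum norm, which proves (a).

Cauchy's estimate gives $|\eta H_h|\le C$. Hence, for $|r|<1$,

$$|f_\eta(r)-\eta H(r)|\le\frac C{N+1}\sum_{h\ge1}h|r|^h\le\frac C{n(1-|r|)^2}. \tag{A.1}$$

On $E$ we have $1-r\le C(1-|r|)$. Since $1/n\le\eta$, the first bound in (b) follows; it is trivial at $r=1$. The maximum principle, applied to $f_\eta$ inside $\mathbb T$ and to $z^{-N}f_\eta$ outside, gives $|f_\eta(r)|\le C(1\vee|r|)^N$. This proves the second bound in (b).

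For $\rho\in J$, (A.1) and Lemma A.1 give $|f_\eta(\rho)|\ge c\eta^{1-\kappa(\rho)}-C\eta$. Since $\min_J\kappa>0$, part (c) holds when $\eta_0$ is small. □

**Proof of Proposition 2.** Partition $E$ into $m$ nondegenerate intervals $I_k$ of length at most $C/m$, and let $r_k$ be the left endpoint of $I_k$. With $F$ from Lemma A.1, put

$$\Psi(z)=\frac{1-z}{F(z)(z-\rho)},\qquad b=\frac{1-\rho}{F(\rho)}.$$

The number $b$ is real and satisfies the stated bounds.

The function $\Psi$ is bounded near $\partial D$, so by Fatou's theorem it has boundary limits almost everywhere. On $\mathbb T$ these are bounded by $C\eta$. On $E$, the limit $\Psi_+$ from above satisfies $|\Psi_+(r)|\le C(1-r)$, and the limit from below is its conjugate.

Apply the residue theorem to $z^h\Psi(z)$ on $\{|z|<1-a,\ \operatorname{dist}(z,E)>a'\}$. Let $a'\to0$ and then $a\to0$, using dominated convergence. With $\mu(r)=-\operatorname{Im}\Psi_+(r)/\pi$, we obtain

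$$b\rho^h+\int_Er^h\mu(r)\,dr=\gamma_h:=\frac1{2\pi\mathrm i}\oint_{\mathbb T}z^h\Psi(z)\,dz,\qquad h\ge0.$$

Set $\mu_k=\int_{I_k}\mu$. Then $|\mu_k|\le C(1-r_k)/m\le C(1-|r_k|)/m$.

The discretization error $\gamma_h'=\sum_k\mu_kr_k^h-\int_Er^h\mu(r)\,dr$ vanishes for $h=0$. For $h\ge1$, using $1-r\le1-v$ for $v\le r$ and $\min E>-1$,

$$|\gamma_h'|\le C\sum_k\int_{I_k}(1-r)\int_{r_k}^rh|v|^{h-1}\,dv\,dr\le\frac Cm\int_E(1-v)h|v|^{h-1}\,dv\le\frac C{m(h+1)}.$$

The matrix $G$ is Toeplitz, with entries $g_h=\gamma_h+\gamma_h'$ on its $(h+1)$th subdiagonal. Bessel's inequality gives $\sum_h\gamma_h^2\le C\eta^2$, which proves the Frobenius bound.

Finally, $\|G\|\le\|\sum_{h=0}^{n-2}g_hz^h\|_{\mathbb T}$. The $\gamma_h$ contribute at most $C\eta\log n$, because they are Fourier coefficients of a function bounded by $C\eta$ and the Dirichlet kernel has $L_1$-norm $O(\log n)$. The $\gamma_h'$ contribute at most $\sum_{h<n}|\gamma_h'|\le C(\log n)/m$. □

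### A.2 Proofs for Section 3

#### A.2.1 Preparatory Identities

We have $\tilde x_t=\sum_{h=0}^{t-1}A_he_{t-h}$, where $A_0=I$, $A_1=R-2I$, and $A_h=(I-R)^2R^{h-2}$ for $h\ge2$. For $r\in[0,1]$ and $h\ge2$, $(1-r)^2r^{h-2}\le4/h^2$. Negative roots are bounded away from $-1$, and all roots are at most $1+\bar c/n$. Therefore

$$\|R^h\|\le C,\qquad\|A_h\|\le C(1+h)^{-2},\qquad0\le h\le n. \tag{A.2}$$

For predictors with $|\rho_j|\le1$, these bounds hold for every $h$. Define

$$\Lambda_t=\mathbb E(\tilde x_tx_t^\top)=\sum_{h=0}^{t-1}A_h\Omega R^h,\qquad\Gamma=\Lambda_n(I-R)^2.$$

By (A.2), $\|\Lambda_t\|\le C$ and $\|\Lambda_t-\Lambda_n\|\le C/t$ for $t\in[n]$. The $j$th diagonal entry of $\sum_hA_hz^h$ is $(1-z)^2/(1-\rho_jz)$. Evaluating it at $z=\rho_k$ and bounding the terms with $h\ge n$ gives

$$\|\Gamma_{\mathcal{AA}}-\Sigma_{\mathcal A}(I-R_{\mathcal A})^4\|\le C/n\qquad\text{for }\mathcal A\subset\mathcal G. \tag{A.3}$$

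#### A.2.2 Proof of Main Results

**Proof of Theorem 1.** Write $f=f_\varepsilon$. In the notation of Lemma A.2, $T_j=U(\iota_j,\beta)$. Apply that lemma with $\ell=\log(6d/\alpha)$ and take a union bound. With probability at least $1-\alpha$,

$$\max_{j\in\mathcal I}|T_j-\iota_j^\top\Gamma f(R)\beta|\le C\varepsilon.$$

By Proposition 1(b), the controls contribute at most

$$\|\Lambda_n\|\,\|(I-R)^2f(R)\beta_{\mathcal I^c}\|_2\le C\varepsilon.$$

Hence, by (A.3), the vector $T=(T_j)_{j\in\mathcal I}$ satisfies

$$\|T-\Sigma_{\mathcal I}(I-R_{\mathcal I})^4f(R_{\mathcal I})\beta_{\mathcal I}\|_\infty\le C_1\varepsilon$$

for a suitable $C_1$. This proves the size bound. On the same event, Assumption 3 and Proposition 1(c) give

$$\|T\|_\infty\ge c\max_{j\in\mathcal I}\varepsilon^{1-\kappa(\rho_j)}|\beta_j|-C_1\varepsilon.$$

Under the alternative, the right side exceeds $C_1\varepsilon$ if $C_2>2C_1/c$. □

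**Proof of Theorem 2.** If $B>c_0$, then $\psi_n(\rho)\ge c_0\varepsilon^{\kappa(\rho)}$ and Theorem 1 applies. Suppose therefore that $B=s\log p/n\le c_0$.

*Step 1: The preliminary estimates.* On each support of size $2s$, take a $1/4$-net of the unit sphere with at most $9^{2s}$ points. The supremum of a bilinear form over two such spheres is at most twice its maximum over the nets. Apply Lemma A.2 on $\mathcal T_1$, with $f=1$ and $\ell=5s\log(9p)$, to the at most $(9p)^{4s}$ pairs of net points, and to the pairs formed by a net point and $\beta$. With probability tending to one,

$$|v^\top(\widehat\Gamma-\Gamma)w|\le C\sqrt B\,\|v\|_2\|w\|_2\ \text{ for all $2s$-sparse }v,w,\qquad\|\widehat g-\Gamma\beta\|_*\le C\sqrt B. \tag{A.4}$$

The columns of $\Gamma$ outside $\mathcal G$ form a matrix of norm $O(n^{-2})$. Also,

$$\Sigma_{\mathcal G}=\sum_{h\ge0}R_{\mathcal G}^h\Omega_{\mathcal{GG}}R_{\mathcal G}^h\succeq I/M.$$

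Thus $m_j=(1-\rho_j)^{-4}\Sigma_{\mathcal G}^{-1}\iota_j$ lies in $\mathcal K$, and (A.3) gives $\|\Gamma^\top m_j-\iota_j\|_2\le C/n$. The vector $\beta$ also lies in $\mathcal K$. By (A.4), all minima in Step 2 of the algorithm are at most $C\sqrt B$. A second use of (A.4) yields

$$\max_{j\in\mathcal I}\|\Gamma^\top\widehat m_j-\iota_j\|_*\le C\sqrt B,\qquad\|\Gamma(\beta-\widehat\beta)\|_*\le C\sqrt B. \tag{A.5}$$

Take $w=(I-R)^4(\beta-\widehat\beta)_{\mathcal G}$, which is $2s$-sparse. By (A.3) and (A.5),

$$\|w\|_2^2/M\le w^\top\Sigma_{\mathcal G}w\le w^\top\Gamma(\beta-\widehat\beta)+C\|w\|_2/n\le C\sqrt B\,\|w\|_2.$$

Since $1\notin E$, the roots in $\mathcal G$ are bounded away from one. Hence

$$\|(\beta-\widehat\beta)_{\mathcal G}\|_2\le C\sqrt B. \tag{A.6}$$

*Step 2: Dependence between the two subsamples.* Put $\theta=\beta-\widehat\beta_{\mathcal I^c}$ and $f=f_\eta$, so that $T_j=U(\widehat m_j,\theta)$. The vectors $\widehat m_j$ and $\theta$ are $2s$-sparse, have bounded norm, and depend only on data up to $n_1=\lfloor n/4\rfloor$.

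Let $x_t'=x_t-R^{t-n_1}x_{n_1}$ be the process restarted at $n_1$. Then $\tilde x_t-\tilde x_t'=A_{t-n_1}x_{n_1}$ for $t\ge n_1+2$. A sub-Gaussian union bound gives $\|x_{n_1}\|_\infty\le C\sqrt{n\log p}$ with probability tending to one. Every date that enters $T_j$ is at least $n/3$. At these dates, for $v\in\{\widehat m_j,\theta\}$,

$$|v^\top(\tilde x_t-\tilde x_t')|\le C\sqrt s\,n^{-2}\sqrt{n\log p}\le C/n.$$

Condition on the shocks up to $n_1$ and apply Lemma A.2 to $x'$. Its mean square bounds, Proposition 1(a) and the Cauchy–Schwarz inequality show that replacing $x$ by $x'$ changes every $T_j$ by at most $C/n$, with probability tending to one. Its deviation bound with $\ell=\log(6d/\alpha)$ then gives

$$\max_{j\in\mathcal I}|T_j-\widehat m_j^\top\Gamma f(R)\theta|\le C\varepsilon.$$

For large $n$, this bound and (A.4) hold together with probability at least $1-\alpha$.

*Step 3: Bias and signal.* We split $\theta$ into three parts.

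- The controls outside $\mathcal G$ contribute $O(n^{-2})$ to $\widehat m_j^\top\Gamma f(R)\theta$, by Proposition 1(b).
- The controls in $\mathcal G$ contribute $(\Gamma^\top\widehat m_j-\iota_j)^\top f(R)\theta_{\mathcal G\setminus\mathcal I}$. By (A.5), (A.6) and Proposition 1(b), this is at most $C\eta B\le C\varepsilon$ in absolute value.
- For the tested predictors, put $v=f(R)\beta_{\mathcal I}$. Their contribution differs from $v_j$ by at most $C\sqrt B\|v\|_2\le C\sqrt{c_0M}\|v\|_\infty$. Choose $c_0$ so that this is at most $\|v\|_\infty/2$.

For a suitable $C_1$, we conclude that $\|T\|_\infty\le C_1\varepsilon$ under $\mathbb H_0$, and that $\|T\|_\infty\ge\|v\|_\infty/2-C_1\varepsilon$ in general. Finally, $\eta\ge\eta_0\varepsilon/(\varepsilon\vee B)$, so Proposition 1(c) gives $|v_j|\ge c\varepsilon|\beta_j|/\psi_n(\rho_j)$. The power bound follows for large $C_2$. □

**Proof of Corollary 1.** For $t\le n'=\lfloor n/k\rfloor$, put $x_t'=x_{kt}/\sqrt k$ and $y_t'=y_{k(t-1)+1}/\sqrt k$. These variables satisfy (1) with the same $\beta$, roots $\rho_j^k$, and errors

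$$u_t'=k^{-1/2}u_{k(t-1)+1},\qquad e_t'=k^{-1/2}\sum_{i=0}^{k-1}R^ie_{kt-i}.$$

The errors are a fixed linear map, of bounded norm, of disjoint blocks of the shocks. The stationary covariance of the tested block is $\Sigma_{\mathcal I}/k$. LUR controls satisfy $|\rho_j^k-1|\le C/n'$, and $p$ is polynomial in $n'$. Theorem 1 therefore applies with sample size $n'$ and enlarged constants. □

### A.3 Proofs for Section 4

The total error of any test is at least one minus the total variation distance between a mixture of null laws and a mixture of alternative laws. That distance is bounded by the square root of the $\chi^2$ divergence, and also by the square root of the Kullback–Leibler divergence. In this section, $y$, $u$ and $e_j$ denote paths in $\mathbb R^n$.

**Proof of Theorem 3.** Let $\tau>0$ be small; the constants $c,C$ do not depend on it. Suppose first that $B>\varepsilon$.

*Step 1: The models.* Put $m=(s-1)\wedge\lfloor n/\log p\rfloor$. Since $s>\sqrt{n\log2}/\log p$, we have $m\to\infty$ and

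$$B/m\le2(\log p)/n\le\varepsilon.$$

Apply Proposition 2 with $\eta=\varepsilon/B$, and write $b_j,\mu_{jk}$ for the numbers associated with $\rho_j$. Define

$$\theta_k=\tau\sqrt{B/m}\,(1-|r_k|),\qquad w_{jk}=\tau^2B\mu_{jk}/\theta_k.$$

Since $\|K_r\|\le1/(1-|r|)$,

$$\|\theta_kK_{r_k}\|+|w_{jk}|\le C\tau\sqrt{B/m}. \tag{A.7}$$

Divide the controls into $m$ blocks of size $q=\lfloor(p-d)/m\rfloor$. Give block $k$ the root $r_k$, and any remaining controls the root $r_1$. Independently in each block, choose one *active* control uniformly at random.

Let $u,e_1,\dots,e_d,\zeta_1^0,\dots,\zeta_m^0$ be independent $N(0,I_n)$ paths. Under alternative $j\in\mathcal I$:

- the active control in block $k$ has coefficient $\theta_k$ and innovation path $\zeta_k=\zeta_k^0+w_{jk}e_j$;
- the other controls have zero coefficients and independent standard normal innovations;
- $\beta_j=\tau^2Bb_j$, and the other tested coefficients are zero.

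The null model, indexed by $j=0$, is the same with $w_{0k}=0$ and $\beta_{\mathcal I}=0$. Let $P_j$ be the law of the data, averaged over the active positions. All models have the same roots, so observing the predictors is equivalent to observing their innovations.

For small $\tau$, every model satisfies Assumptions 1–4. Indeed, $\|\beta\|_2\le C\tau$ and $\sum_kw_{jk}^2\le C\tau^2$, so the eigenvalues of $\Omega$ lie in $[1/2,2]$. The matrix $\Sigma_{\mathcal I}$ is diagonal with entries at least one. The matrix $\Sigma_{\mathcal G}$ is diagonal except for one block of size $m+1\le s$, and $\|\beta\|_0\le m+1$. Moreover, under alternative $j$,

$$|\beta_j|\ge c\tau^2B(\varepsilon/B)^{\kappa(\rho_j)}=c\tau^2\psi_n(\rho_j).$$

The outcome is

$$y=G_je_j+\sum_k\theta_kK_{r_k}\zeta_k^0+u,\qquad G_j=\tau^2B\Big(b_jK_{\rho_j}+\sum_k\mu_{jk}K_{r_k}\Big),$$

where $G_je_j$ is read as zero for $j=0$. By Proposition 2,

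$$\|G_j\|_F^2\le C\tau^4\log(2d),\qquad\|G_j\|\le C\tau^2\varepsilon\log n. \tag{A.8}$$

Let $Q_j$ be the law of $(e_1,\dots,e_d,y)$. Under $Q_j$, the conditional law of $y$ given $e_1,\dots,e_d$ is $N(G_je_j,S)$, where $S=I+\sum_k\theta_k^2K_{r_k}K_{r_k}^\top$ does not depend on $j$.

*Step 2: The observed controls are uninformative.* Fix $j\in\{0,\dots,d\}$. The vector

$$V=\big(e_1,\dots,e_d,\ S^{-1/2}(y-G_je_j)\big)$$

is standard normal, and it is a bijective function of $(e_1,\dots,e_d,y)$.

For $O\subset[m]$, write the covariance of $(V,(\zeta_k)_{k\in O})$ as $I+\Xi_O$. Up to transposition, the nonzero blocks of $\Xi_O$ are:

- $w_{jk}I_n$, between $e_j$ and $\zeta_k$;
- $\theta_kS^{-1/2}K_{r_k}$, between the last component of $V$ and $\zeta_k$;
- $w_{jk}w_{jl}I_n$, between $\zeta_k$ and $\zeta_l$.

By (A.7), $S\succeq I$ and $B\le1$,

$$\|\Xi_O\|\le C\tau,\qquad\|\Xi_O\|_F^2\le C\tau^2|O|\,nB/m\le C\tau^2|O|\log p.$$

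Let $Z$ be the standard normal law of all control innovations. Since $m/q\le2m^2/(p-d)\le2p^{-\delta}$, Lemma A.3 gives

$$\chi^2(P_j\,\|\,Q_j\otimes Z)\le\exp\big(2p^{C\tau^2-\delta}\big)-1.$$

For small $\tau$, this tends to zero uniformly in $j$.

*Step 3: The outcome and the tested predictors.* For $j\in\mathcal I$, let $\mathcal L_j=dQ_j/dQ_0$, and put $W_{jl}=G_j^\top S^{-1}G_l$. Integrating over $y$ gives

$$\mathbb E_{Q_0}(\mathcal L_j\mathcal L_l)=\mathbb E\exp(e_j^\top W_{jl}e_l).$$

By (A.8), uniformly in $j$ and $l$,

$$\|W_{jl}\|_F^2\le\|G_j\|^2\|G_l\|_F^2\le C(\log 2d)^2(\log n)^2/n\to0.$$

For $j\ne l$, the expectation equals $\det(I-W_{jl}^\top W_{jl})^{-1/2}=1+o(1)$. For $j=l$, it equals

$$\det(I-2W_{jj})^{-1/2}\le\exp(2\|G_j\|_F^2)\le(2d)^{C\tau^4}.$$

Using $x^a-1\le a(x-1)$ for $x\ge1$ and $a\in[0,1]$, we obtain

$$\chi^2\Big(\frac1d\sum_{j=1}^dQ_j\,\Big\|\,Q_0\Big)\le\frac{(2d)^{C\tau^4}-1}d+o(1)\le2C\tau^4+o(1).$$

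Together with Step 2, this bounds the total variation distance between $P_0$ and $d^{-1}\sum_{j=1}^dP_j$ by $C\tau^2+o(1)$. The bound is below $\alpha$ for small $\tau$ and large $n$.

If $B\le\varepsilon$, use no active controls and set $\beta_j=\tau^2\varepsilon=\tau^2\psi_n(\rho_j)$ under alternative $j$. Then $S=I$, $P_j=Q_j\otimes Z$, and $G_j=\tau^2\varepsilon K_{\rho_j}$ satisfies (A.8). Step 3 applies unchanged. □

**Proof of Theorem 4.** Put $q=p-1$ and $a=1/8$. Let the control innovations form a standard Gaussian matrix $X\in\mathbb R^{n\times q}$. Independently, draw $v,v'\sim N(0,I_q/q)$ and $\zeta,u\sim N(0,I_n)$. Set $e_1=\zeta+aXv$.

For $b\in\{0,c_2\}$, let $\beta_1=\sigma_nb$, and give the controls the coefficients $\sigma_n(\tau v+\tau'v')$, where

$$\tau=-b(1+a^2)/a,\qquad\tau'=\big\{1/4-\tau^2/(1+a^2)\big\}^{1/2}.$$

If $c_2$ is small, the model belongs to the stated class whenever $\|v\|_2\vee\|v'\|_2\le2$. This event has probability tending to one. Conditioning on it therefore changes each mixture by $o(1)$ in total variation.

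Given $X$, the vectors $Xv$ and $Xv'$ are independent $N(0,W)$, with $W=XX^\top/q$. Replace them by standard normal vectors that are independent of each other and of $X$. Since $\mathbb E\operatorname{tr}W=n$, the Kullback–Leibler divergence of the original law from the modified law is at most

$$-\mathbb E\log\det W=\sum_{i=0}^{n-1}\mathbb E\log\frac q{\chi^2_{q-i}}\le\sum_{i=0}^{n-1}\log\frac q{q-i-2}=O(n^2/q)\to0.$$

Here we used Bartlett's decomposition and Jensen's inequality.

After the replacement, $X$ is independent of $(e_1,y)$, and $e_1\sim N(0,(1+a^2)I)$ under both hypotheses. Gaussian conditioning gives

$$y\mid e_1\sim N\big(\sigma_nb(K_{\rho_1}-K_r)e_1,\ S\big),\qquad S=I+\sigma_n^2K_rK_r^\top/4.$$

We have $K_{\rho_1}-K_r=(\rho_1-r)K_rK_{\rho_1}$, $\|\sigma_nS^{-1/2}K_r\|\le2$, and $\|K_{\rho_1}\|_F\le n\exp(\bar c)$. The Kullback–Leibler divergence between the two modified laws is therefore

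$$\tfrac12(1+a^2)c_2^2\,\|\sigma_nS^{-1/2}(K_{\rho_1}-K_r)\|_F^2\le Cc_2^2.$$

Taking $c_2$ small completes the proof. □

### A.4 Technical Lemmas

**Lemma A.1.** *For each $\eta\in(0,1]$ there are analytic functions $F$ on $D$ and $H$ on $\mathbb D$, both commuting with complex conjugation, such that on $D$*

$$c\eta^{-\kappa}\le|F|\le C\eta^{-\kappa},\qquad|H-F|\le C.$$

*Proof.* Let $E_1,\dots,E_l$ be the components of $E$ that do not contain one, where $l=0$ is allowed. Let $E_0$ be the component containing one, if there is one. For $i\in[l]$, let $\omega_i$ be the harmonic function on $D$ with boundary value one on $E_i$ and zero elsewhere.

The matrix of periods of the conjugates of $\omega_1,\dots,\omega_l$ around $E_1,\dots,E_l$ is invertible (Ahlfors, 1979, Chapter 6, Section 5.1). We can therefore choose $t_i$ with $|t_i|\le C$ such that all conjugate periods of

$$\phi=\kappa\log(1/\eta)+\sum_{i=1}^lt_i\omega_i$$

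belong to $2\pi\mathbb Z$. Hence $\exp\phi$ is the modulus of a single-valued analytic function $F$ on $D$, which obeys the stated bounds. Normalize $F$ to be positive at one real point of $D$. Since $\phi(\bar z)=\phi(z)$, it follows that $F(\bar z)=\overline{F(z)}$.

Put $t_0=0$ and $a_i=\exp(2t_i)$. As $z$ approaches $E_i\cap\mathbb D$, we have $|F(z)|^2\to a_i$, so

$$\operatorname{Im}(F+a_i/F)=(1-a_i/|F|^2)\operatorname{Im}F\to0.$$

The function $F+a_i/F$ is also real at the real points of $D$. By the Schwarz reflection principle, it extends analytically to a neighborhood of $E_i\cap\mathbb D$.

For $i\in[l]$ and $z\notin E_i$, define

$$\Pi_i(z)=\frac1{2\pi\mathrm i}\oint\frac{dw}{F(w)(z-w)},$$

where the contour lies in $D$, winds once around $E_i$, and encloses neither $z$ nor another component of $E$. This function is analytic off $E_i$ and commutes with conjugation.

By Cauchy's formula, $1/F-\Pi_i$ equals, inside any fixed contour of this kind, the Cauchy integral of $1/F$ over that contour. It thus extends analytically across $E_i$. Now fix two disjoint nested contours. Every $z$ is at distance at least $c$ from one of them. Using that contour and $|1/F|\le C$ gives $|\Pi_i|\le C$ on $D$.

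Set

$$H=F+\frac1F+\sum_{i=1}^l(a_i-1)\Pi_i.$$

Near $E_i\cap\mathbb D$, including the case $i=0$, $H$ differs from $F+a_i/F$ by an analytic function. Hence $H$ extends analytically to $\mathbb D$, and $|H-F|\le C$ on $D$. □

**Lemma A.2.** *Suppose that Assumptions 1–2 hold. Let $f$ be a real polynomial with $\|f\|_{\mathbb T}\le C$. Let $\mathcal T\subset[n]$ contain at least $n/10$ dates, each satisfying $t-3-\deg f\ge n/10$. For deterministic $v,w$ of bounded Euclidean norm, define*

$$U(v,w)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\big(f(L)v^\top\tilde x_{t-3}\big)\big(w^\top\tilde x_{t-1}+\tilde u_t\big).$$

*Then, for $\ell\ge1$,*

$$\Pr\Big(|U(v,w)-v^\top\Gamma f(R)w|>C\big(\sqrt{\ell/n}+\ell/n\big)\Big)\le2\exp(-\ell).$$

*With probability at least $1-4\exp(-n)$, each of the two factors in the sum has mean square over $\mathcal T$ at most $C$. The same conclusions hold if $\tilde u_t$ is omitted. They also hold for the process restarted from zero at a date $n_1$, provided that $t-3-\deg f\ge n_1+n/10$ on $\mathcal T$.*

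*Proof.* For $h\ge0$, the conditional mean of $\tilde x_{i+2+h}$ given the shocks up to date $i$ is $(I-R)^2R^hx_i$. The conditional mean of $\tilde u_{i+3+h}$ is zero. Writing $f(z)=\sum_hf_hz^h$, the summand at date $t$ therefore has expectation

$$\sum_hf_h\,v^\top\Lambda_{t-3-h}(I-R)^2R^hw.$$

For the restarted process, the index of $\Lambda$ is reduced by $n_1$. In both cases the index is at least $n/10$. Hence

$$|\mathbb EU(v,w)-v^\top\Gamma f(R)w|\le\frac Cn\sum_h|f_h|\le\frac C{\sqrt n},$$

where the last step uses $\sum_hf_h^2\le\|f\|_{\mathbb T}^2$.

Stack all shocks in a vector $\xi$, and write the paths of the two factors over $\mathcal T$ as $P\xi$ and $Q\xi$. By (A.2), $\sum_{h\le n}\|A_h\|\le C$. Filtering by $f$ has operator norm at most $\|f\|_{\mathbb T}$. Thus $\|P\|\vee\|Q\|\le C$. Each of $P^\top Q$, $P^\top P$ and $Q^\top Q$ then has operator norm at most $C$ and rank at most $n$, hence Frobenius norm at most $C\sqrt n$.

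For shocks as in Assumption 1 and any deterministic matrix $A$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives

$$\Pr\big(|\xi^\top A\xi-\mathbb E\xi^\top A\xi|>C(\sqrt\ell\,\|A\|_F+\ell\|A\|)\big)\le2\exp(-\ell).$$

Apply it to $P^\top Q$ for the deviation bound. Apply it to $P^\top P$ and $Q^\top Q$, with $\ell=n$, for the mean squares. □

**Lemma A.3.** *Let $V,\zeta_1,\dots,\zeta_m$ be jointly centered Gaussian, with $\zeta_k\in\mathbb R^n$. For $O\subset[m]$, write the covariance of $(V,(\zeta_k)_{k\in O})$ as $I+\Xi_O$, and suppose that $\|\Xi_O\|\le1/2$ and $\|\Xi_O\|_F^2\le a|O|$. Form $m$ blocks of $q$ vectors. Place $\zeta_k$ at an independent uniform position in block $k$, and fill all other positions with independent standard normal vectors. Then the joint law of $V$ and the blocks has $\chi^2$ divergence at most $\exp\{m\exp(a)/q\}-1$ from the standard normal law.*

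*Proof.* Let $\mathcal L$ and $\mathcal L'$ be the likelihood ratios, with respect to the standard normal law, of two placements. Let $O$ be the set of blocks in which the placements agree. Integrating out the vectors used by only one placement reduces each ratio to the marginal ratio of $(V,(\zeta_k)_{k\in O})$. Hence, under the standard normal law,

$$\mathbb E(\mathcal L\mathcal L')=\det(I-\Xi_O^2)^{-1/2}\le\exp(\|\Xi_O\|_F^2)\le\exp(a|O|).$$

For two independent placements, $|O|$ is binomial with parameters $m$ and $1/q$. Averaging gives

$$1+\chi^2\le\{1+(\exp(a)-1)/q\}^m\le\exp\{m\exp(a)/q\}.\qquad\square$$
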